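# Counting Closed Itemsets through Random Chains: Tight Bounds for Transactions of Bounded Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to absolute constant factors, how many Closed Itemsets (CIs) a sample of $n$ transactions of length at most $k$ can have, with or without a minimum support threshold. As $k$ grows, the standard bound $n2^k$ is too large by a factor of order between $\sqrt k$ and $k$, and the true maximum goes through four regimes as $n$ increases. For very large samples it is $(\frac12+o(1))\,n\binom{k}{\lfloor k/2\rfloor}$, a Sperner-type law. When $n=k^{\alpha k}$, the leading constant is a step function of $\alpha$, with values $1/2,1/3,1/4,\dots$. The upper bounds follow the support of an itemset along a random chain, and use a connection between closedness and group testing. The matching samples come from random sets and linear codes.

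## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications—*Data mining*

## General Terms

Theory

## Keywords

Closed Itemsets; Concept Lattices; Extremal Set Theory; Group Testing; Sampling

## 1. INTRODUCTION

The Closed Itemsets (CIs) of a collection of transactions are the itemsets that cannot be extended without lowering their support [15]. They summarize all frequencies without loss, and their number is the output size of any algorithm that lists them. This number also has a statistical meaning. Riondato and Upfal [18] showed that the CIs of a sample index the distinct vectors entering its Rademacher average, and built a stopping condition for progressive sampling on a bound to their number [18, Corollary 1].

That bound charges each CI to a transaction containing it, and allows a transaction of length $k$ to be charged for up to about $2^k$ CIs. One transaction can indeed have all its subsets closed, but only with the help of other transactions, which share those subsets. It is therefore natural to ask: *how many CIs can $n$ transactions of length at most $k$ really have?*

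Let $M(n,k)$ be this maximum. It is also the maximum number of maximal bicliques in a bipartite graph in which one side has $n$ vertices, all of degree at most $k$. Up to an additive 2, it is the growth function of monotone conjunctions on vectors with at most $k$ ones.

**Contributions.** For $n\le k$ it is easy to see that $M(n,k)=2^n-1$. We find the order of $M(n,k)$ in all other cases (Thm. 4).

| Sample size | Order of $M(n,k)/(n2^k)$ |
|---|---|
| $k<n\le e^{\sqrt k}$ | $\ln n/(k\ln k)$ |
| $e^{\sqrt k}\le n\le e^{k}$ | $1/(\sqrt k\ln k)$ |
| $e^{k}\le n\le k^{k}$ | $\ln n/(k^{3/2}\ln k)$ |
| $n\ge k^k$ | $1/\sqrt k$ |

The same theorem counts the CIs with support at least $s$. It shows that having only $n$ transactions has the same effect on the number of CIs per transaction as imposing a minimum support of $k\ln k/\ln n$.

For larger samples we also find the leading constant (Thm. 5). If $n=k^{\alpha k}$ and $k\to\infty$, then

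$$\frac{M(n,k)}{n\binom{k}{\lfloor k/2\rfloor}}\ \longrightarrow\ \begin{cases}1/2 & \text{if } \alpha>1/2,\\ 1/3 & \text{if } 1/4<\alpha<1/2,\\ 1/4 & \text{if } 1/6<\alpha<1/4,\end{cases}$$

and so on. For samples with unequal lengths, we give a bound that is computable in one scan and has the optimal leading constant (Thm. 1).

**Outline.** Sect. 2 discusses earlier work and Sect. 3 fixes the notation. We prove the upper bounds in Sect. 4. In Sect. 5 we construct matching samples and derive the two main theorems. Sect. 6 lists what remains open.

## 2. RELATED WORK

Counting CIs, or equivalently formal concepts, is #P-complete [12], so much attention has gone to upper bounds. Schütt [20] gave a bound exponential in the square root of the total length of the transactions. Prisner [17] and Albano and Chornomaz [1] bounded the count when large Boolean substructures are excluded. In our setting their bounds are polynomials in $n$ whose degree grows with $k$.

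Bounds linear in $n$ come from charging CIs to subsets of transactions, as in the work of Eppstein [7] on sparse graphs and of Riondato and Upfal [18]. The latter bound uses more information than the lengths and can be small on a given sample, but its worst-case value is $\Theta(n2^k)$ for $n\ge 2k$. We are not aware of an earlier general bound of the form $o(2^k)\,n$.

Another line of work estimates the number of CIs in random data [8, 13, 19]. We use random samples for lower bounds, while our upper bounds hold for every sample. Pellegrina et al. [16] avoid counting altogether by estimating the Rademacher average with a Monte-Carlo search.

We borrow several techniques. Random chains come from Lubell's proof of Sperner's theorem [14]. Katona and Tarján [10] began the study of families that are nearly antichains, and the CIs of bounded support form such a family. Our difficulty is to control all supports together. The maximal inequality in Lemma 5 is in the spirit of the one used by Chung [5] for the Shannon–McMillan–Breiman theorem. Lemma 7 adapts the "disguised items" argument of Aldridge [2], Coja-Oghlan et al. [6], and Bay et al. [3] to a setting with many tests, few of which are negative. The conversion of codewords into sets follows Kautz and Singleton [11].

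## 3. DEFINITIONS AND PRELIMINARIES

A *sample* $\mathcal S$ is a bag of $n$ finite sets of items, called *transactions*. Copies of a transaction count as different members. The *support set* $T_{\mathcal S}(A)$ of an itemset $A$ consists of the transactions containing $A$, and $z(A)=|T_{\mathcal S}(A)|$ is the *support* of $A$.

The itemset $A$ is *closed* if $z(A)\ge1$ and $A$ is the intersection of the transactions in $T_{\mathcal S}(A)$. Distinct CIs thus have distinct support sets. Let $\mathsf{CI}(\mathcal S,s)$ be the set of non-empty CIs with support at least $s$.

**Goal.** We want to estimate $M(n,k,s)$, the maximum of $|\mathsf{CI}(\mathcal S,s)|$ over samples of $n$ transactions of length at most $k$. We have $M(n,k)=M(n,k,1)$. Throughout, we write

$$b_k=\binom{k}{\lfloor k/2\rfloor}=\Theta\!\left(\frac{2^k}{\sqrt k}\right),\qquad x=\frac{k\ln k}{2\ln n},$$

$$\psi(y)=\min\left\{\frac1y,\ \frac1{\sqrt k}\left(\frac1y+\frac1{\ln k}\right)\right\}.$$

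The function $\psi(y)$ is decreasing, and $y\psi(y)$ is non-decreasing.

We use two reductions.

- *Padding.* Adding a new item to one transaction leaves the support sets of the old itemsets unchanged, so it cannot decrease $|\mathsf{CI}(\mathcal S,s)|$. To bound $M$ from above, we may assume that all lengths equal $k$.
- *Replication.* Copies of a sample on disjoint sets of items give $M(n,k,s)\ge\lfloor n/n_0\rfloor M(n_0,k,s)$.

All implied constants are absolute, and $o(1)$ refers to $k\to\infty$. A quantity is *negligible* if, for large $k$, it is at most $\exp(-k^\gamma)$ for an absolute $\gamma>0$.

Besides the Chernoff–Hoeffding bounds, we need four standard facts.

1. *Bounded differences* [4]. If $Z$ is a function of at most $k$ independent variables, each of which can change it by at most $c$, then $\Pr(Z\le\mathbb E Z-t)\le\exp(-2t^2/(kc^2))$.
2. *Harris's inequality* [4]. For increasing events of independent bits, the probability of the intersection is at least the product of the probabilities.
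3. *Ville's inequality* [21]. A positive supermartingale satisfies $\Pr(\max_{j\ge i}X_j\ge\lambda X_i)\le1/\lambda$.
4. *Binomial median* [9]. A binomial variable whose mean is at least an integer $y$ is at least $y$ with probability at least $1/2$.

## 4. UPPER BOUNDS TO THE NUMBER OF CLOSED ITEMSETS

### 4.1 Shares and random chains

We divide each CI equally among the transactions that contain it. The *share* of a transaction $\tau$ is

$$\mu_s(\tau)=\sum_{A\in\mathsf{CI}(\mathcal S,s),\ A\subseteq\tau}\frac1{z(A)} .$$

The shares add up to $|\mathsf{CI}(\mathcal S,s)|$. In particular,

$$M(n,k,s)\le n2^k/s. \tag{1}$$

Let $|\tau|=k$, let $a_1,\dots,a_k$ be a uniformly random ordering of $\tau$, and let $A_j=\{a_1,\dots,a_j\}$. Since $A_j$ is a uniform $j$-subset of $\tau$,

$$\mu_s(\tau)=\mathbb E\sum_{j=1}^k\binom kj\frac{\mathbf 1[A_j\in\mathsf{CI}(\mathcal S,s)]}{z(A_j)}. \tag{2}$$

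This identity already gives an explicit bound.

LEMMA 1. *Let $\beta_1\ge\dots\ge\beta_{k-1}$ be the numbers $\binom kj$, $1\le j<k$, in sorted order. Then $\mu_1(\tau)\le1+\sum_{i=1}^{k-1}\beta_i/(i+1)$.*

PROOF. The closed sets $A_j$ with $j<k$ have strictly nested support sets, each containing $\tau$ and some other transaction. Their supports are therefore distinct integers, all at least 2. Apply the rearrangement inequality in (2). □

For $k=20$ this bound is less than $0.26\cdot2^{20}$. Asymptotically it has order $b_k\ln k$. To improve it, we show that the support usually changes by much more than one at each step that precedes a closed set. For $B\subseteq A$ with $z(A)\ge1$, define the *cost*

$$J(B,A)=z(A)\ln\frac{e\,z(B)}{z(A)} .$$

LEMMA 2. *For any itemset $B$ and any $h\ge0$, at most $e^h$ closed itemsets $A\supseteq B$ have $J(B,A)\le h$.*

PROOF. Let $N=z(B)$. The function $y\ln(eN/y)$ is increasing on $(0,N]$. Let $y$ be the largest integer in $[1,N]$ at which it is at most $h$. If there is none, there are no such itemsets. Otherwise their support sets are distinct subsets of $T_{\mathcal S}(B)$ of size at most $y$, and $\sum_{i\le y}\binom Ni\le(eN/y)^y\le e^h$. □

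### 4.2 A Sperner-type bound

In the lemmas that follow, $k$ is larger than a suitable absolute constant. Let $W=\{j_0,\dots,j_1\}$ be the set of integers $j$ with $|j-k/2|\le k^{0.6}/2$. Define the random variable

$$\zeta=\min\{z(A_j)\ :\ j\in W,\ A_j\in\mathsf{CI}(\mathcal S,s)\},$$

with $\zeta=\infty$ if the set is empty. A closed proper subset of $\tau$ has support at least 2, so $\zeta\ge\max\{s,2\}$.

LEMMA 3. *We have $\mu_s(\tau)\le b_k\left(\mathbb E[1/\zeta]+O(1/\ln k)\right)$.*

PROOF. By Hoeffding's bound, the indices outside $W$ contribute a negligible fraction of $b_k$ to (2). As $\binom kj\le b_k$, it is enough to bound the expectation of

$$\sum_{j\in W}\frac{\mathbf 1[A_j\in\mathsf{CI}(\mathcal S,s)]}{z(A_j)}. \tag{3}$$

Let $L=\frac15\ln k$. Call $j\in W$ *cheap* if $A_j$ is closed and $J(A_{j-t},A_j)\le tL$ for some integer $1\le t\le k^{0.6}$.

Given $A_{j-t}$, the set $A_j$ is uniform among $\binom{k-j+t}{t}\ge(k/(3t))^t$ possibilities. By Lemma 2, at most $k^{t/5}$ of them are closed and have cost at most $tL$. Hence

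$$\Pr(j\text{ is cheap})\le\sum_{1\le t\le k^{0.6}}(3tk^{-0.8})^t=O(k^{-0.8}),$$

where the terms with $t\ge5$ are bounded by $(3k^{-0.2})^t$. The cheap indices therefore contribute $O(k^{-0.2})$ to the expectation of (3).

Among the other indices that contribute to (3), if there are any, let $j$ be the largest, and let $y=z(A_j)\ge\zeta$. Since $j$ is not cheap,

$$z(A_{j-t})>y\,e^{tL/y-1}\qquad\text{for }1\le t\le k^{0.6}.$$

The total contribution of these indices is then at most

$$\frac1y+\frac ey\sum_{t\ge1}e^{-tL/y}=\frac1y+\frac{e}{y(e^{L/y}-1)}\le\frac1\zeta+\frac eL. \qquad\square$$

THEOREM 1. *There is an absolute constant $C$ such that, for every sample $\mathcal S$ and every $s\ge1$,*

$$|\mathsf{CI}(\mathcal S,s)|\le\sum_{\tau\in\mathcal S}\left(\frac1{\max\{s,2\}}+\frac{C}{\ln(|\tau|+2)}\right)b_{|\tau|}.$$

PROOF. Lemma 3 makes no assumption on the lengths of the other transactions, so it applies to each long transaction with $k=|\tau|$. For transactions of bounded length, use $\mu_s(\tau)\le2^{|\tau|}$ and enlarge $C$. □

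### 4.3 Small supports require large samples

We now bring in the sample size. Assume that all transactions have length $k$, and take $s=1$. Draw $\tau$ uniformly from $\mathcal S$ and then order it at random. We track the effect of removing the *first* item from the chain:

$$B_j=A_j\setminus\{a_1\},\qquad R_j=\frac{z(B_j)}{z(A_j)},\qquad V=\max_{j\in W}\ln R_j\ge0 .$$

The next two lemmas show that a small $\zeta$ forces a large $V$, and that a large $V$ forces a large $n$. Let $K=k/\ln^3k$.

LEMMA 4. *With probability at least $1-3/\ln^2k$, we have $\dfrac{\ln K}{\zeta-1}\le V+2$.*

PROOF. If $\zeta>\ln k$, the left-hand side is at most 1 and the inequality holds.

Condition on $\tau$ and on $a_2,\dots,a_{j_1}$. This fixes $B_j$ for all $j\in W$, and leaves $a_1$ uniform among at least $k/3$ candidates. Each candidate $a$ determines a value $\zeta(a)$ and, if that value is finite, an index $j(a)$ attaining it. Call $a$ *exceptional* if

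$$\zeta(a)\le\ln k\quad\text{and}\quad\binom{z(B_{j(a)})-1}{\zeta(a)-1}\le K .$$

Fix $y$ and consider the exceptional candidates with $\zeta(a)=y$. Let $a^*$ be one with the smallest $j(a)$. The CIs $B_{j(a)}\cup\{a\}$ are distinct, because $a$ is their only item outside $B_{j_1}$. Their support sets are thus distinct $y$-subsets of $T_{\mathcal S}(B_{j(a^*)})$, all containing $\tau$. Since $a^*$ is exceptional, there are at most $K$ of them. Summing over $y$, the probability that $a_1$ is exceptional is at most $3K\ln k/k=3/\ln^2k$.

If $a_1$ is not exceptional and $\zeta\le\ln k$, then with $j=j(a_1)$,

$$K<\left(\frac{e\,z(B_j)}{\zeta-1}\right)^{\zeta-1}\le(2eR_j)^{\zeta-1}.$$

Taking logarithms gives the claim. □

LEMMA 5. *For every event $\mathcal E$ determined by $\zeta$,*

$$\mathbb E[V\mathbf 1_{\mathcal E}]\le\Pr(\mathcal E)\frac{\ln n}{j_0}+3 .$$

PROOF. Reveal $a_1,a_2,\dots$ one at a time, without revealing $\tau$. Given $a_1,\dots,a_j$, the transaction $\tau$ is uniform in $T_{\mathcal S}(A_j)$. The next item is therefore $a\notin A_j$ with probability $z(A_j\cup\{a\})/((k-j)z(A_j))$. It follows that

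$$\mathbb E[R_{j+1}\mid a_1,\dots,a_j]\le\frac{\sum_{a\notin B_j}z(B_j\cup\{a\})}{(k-j)z(A_j)}=\frac{k-j+1}{k-j}R_j .$$

So $X_j=(k-j+1)R_j$ is a positive supermartingale.

Fix $1\le i\le j_0$ and let $Y_i=\ln\max_{j\ge i}(X_j/X_i)\ge0$. Ville's inequality gives $\Pr(Y_i\ge t)\le e^{-t}$, so $\mathbb E Y_i\le1$. Since $k-j+1\ge k/3$ for $j\in W$, we have $V\le\ln R_i+Y_i+\ln3$. Therefore

$$\mathbb E[V\mathbf 1_{\mathcal E}]\le\mathbb E[\mathbf 1_{\mathcal E}\ln R_i]+3 .$$

Exchanging $a_1$ and $a_i$ preserves the distribution. It leaves $A_j$ unchanged for $j\in W$, so it also preserves $\mathcal E$. It turns $R_i$ into $z(A_{i-1})/z(A_i)$. The claim follows by averaging over $i$, because

$$\sum_{i=1}^{j_0}\ln\frac{z(A_{i-1})}{z(A_i)}=\ln\frac{n}{z(A_{j_0})}\le\ln n. \qquad\square$$

THEOREM 2. *(a) Uniformly in $n\ge2$,*

$$M(n,k)\le nb_k\left(\frac{1+o(1)}{x}+O\!\left(\frac1{\ln k}\right)\right).$$

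*(b) If $k\to\infty$ and $x$ tends to a finite limit $\xi$ that is not a positive integer, then*

$$M(n,k)\le nb_k\left(\frac1{2+\lfloor\xi\rfloor}+o(1)\right).$$

PROOF. Let $\rho=\ln n/(j_0\ln K)=(1+o(1))/x$. The event on which Lemma 4 fails contributes at most $3\ln K/\ln^2k\le1$ to the expectation of $\ln K/(\zeta-1)$. Lemmas 4 and 5 thus give, for every $\mathcal E$ determined by $\zeta$,

$$\mathbb E\left[\mathbf 1_{\mathcal E}\left(\frac1{\zeta-1}-\rho\right)\right]\le\frac6{\ln K}. \tag{4}$$

By Lemma 3, $|\mathsf{CI}(\mathcal S,1)|\le nb_k(\mathbb E[1/\zeta]+O(1/\ln k))$. Part (a) follows by taking $\mathcal E$ to be the sure event in (4).

For (b), the case $\xi<1$ follows from $\zeta\ge2$. If $\xi>1$, take $\mathcal E=\{\zeta\le1+\lfloor\xi\rfloor\}$. Then (4) gives $\Pr(\mathcal E)(1/\lfloor\xi\rfloor-\rho)\le6/\ln K$. As $\rho\to1/\xi<1/\lfloor\xi\rfloor$, we obtain $\Pr(\mathcal E)=o(1)$. Hence $\mathbb E[1/\zeta]\le1/(2+\lfloor\xi\rfloor)+o(1)$. □

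### 4.4 Connection with group testing

For $n\le e^{\sqrt k}$, the term $b_k/\ln k$ in Thm. 2 is too large, and we need a chain with longer steps. Assume $k\le n\le e^{\sqrt k}$, with all lengths equal to $k$. Set

$$r=\lceil\ln n\rceil,\qquad p=1-2^{-1/r},\qquad J_0=\frac{k\ln k}{2000\,r}.$$

Then $1/(2r)\le p\le1/r$ and $J_0\le k/2000$.

Draw $\tau$ uniformly from $\mathcal S$. Given $\tau$, draw independent subsets $Q_1,\dots,Q_r$ of $\tau$, each containing every item independently with probability $p$. Let $B=Q_1\cup\dots\cup Q_{r-1}$ and $A=B\cup Q_r$. Then $A$ is a uniformly random subset of $\tau$, so

$$|\mathsf{CI}(\mathcal S,1)|\le n2^k\,\mathbb E\left[\frac{\mathbf 1[A\text{ is closed}]}{z(A)}\right]. \tag{5}$$

LEMMA 6. *We have $\mathbb E\ln(z(B)/z(A))\le1$.*

PROOF. Let $h_i=H(\tau\mid Q_1,\dots,Q_i)$, where $H$ is the entropy in nats. All lengths are equal, so given $Q_1,\dots,Q_i$ the transaction is uniform in the support set of their union. Hence $h_i=\mathbb E\ln z(Q_1\cup\dots\cup Q_i)$.

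By the symmetry of mutual information and conditional independence,

$$h_{i-1}-h_i=H(Q_i\mid Q_1,\dots,Q_{i-1})-H(Q_1\mid\tau).$$

The right-hand side is non-increasing in $i$, since the $Q_i$ are exchangeable and conditioning reduces entropy. The $r$ differences add up to at most $\ln n\le r$, so the last one is at most 1. □

Given $\tau$ and $B$, let $U=\tau\setminus B$. Associate with each $\tau'\in T_{\mathcal S}(B)$ the *test* $U\setminus\tau'$, and regard $D=A\setminus B$ as a set of defective items. A test is *negative* if it is disjoint from $D$, which happens exactly when $\tau'\supseteq A$. Therefore:

- $z(A)$ is the number of negative tests;
- $A$ is closed if and only if every item of $U\setminus D$ lies in a negative test.

The next lemma shows that a few negative tests are unlikely to cover $U\setminus D$.

LEMMA 7. *Let $k/3\le|U|\le k$, and consider $N\le k^{1.002}$ tests, each a subset of $U$. Let $D$ contain each item of $U$ independently with probability $p\in[k^{-0.01}/2,\,1/2]$. Suppose that*

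$$k^{0.98}\le y\le\min\{N,\ k/2000\}\quad\text{and}\quad y\ln(eN/y)\le pk\ln k/1000 .$$

*Then the probability that at most $y$ tests are negative and that they cover $U\setminus D$ is negligible.*

PROOF. *Reduction to small tests and degrees.* Call a test *long* if it has more than $k^{0.02}$ items, and *short* otherwise. The probability that some long test is negative is at most $N\exp(-k^{0.01}/2)$, which is negligible. Call an item *heavy* if it lies in more than $k^{0.1}$ short tests, and *light* otherwise. There are at most $Nk^{0.02}/k^{0.1}=o(k)$ heavy items.

Condition on which heavy items are in $D$. Let $\mathcal F$ be the bag of short tests that contain no heavy item of $D$, each restricted to its light items. Let $Z$ be the number of negative members of $\mathcal F$. It is at most the number of negative tests.

If $\mathbb E Z>2y$, bounded differences gives $\Pr(Z\le y)\le\exp(-2y^2/k^{1.2})$, which is negligible. We may therefore assume $\mathbb E Z\le2y$.

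*Many items have a fair chance of being uncovered.* At most $\mathbb E Z/(1-p)\le4y$ members of $\mathcal F$ are singletons. So the set $U'$ of light items $v$ with $\{v\}\notin\mathcal F$ has size at least $k/4$.

For $v\in U'$, let $\mathcal E_v$ be the event that $v\notin D$ and every $F\in\mathcal F$ containing $v$ meets $D\setminus\{v\}$. For $|F|\ge2$, put $u_F=(1-p)^{|F|-1}$. These numbers add up to at most $\mathbb E Z/(1-p)\le4y$. By Harris's inequality,

$$\Pr(\mathcal E_v)\ge\tfrac12e^{-g(v)},\qquad\text{where } g(v)=\sum_{F\ni v}\ln\frac1{1-u_F}.$$

We use the following inequalities, valid for $0<u<1$:

$$\ln\frac1u\,\ln\frac1{1-u}\ \le\ u\ln\frac eu\ \le\ u\ln\frac Ny+\frac yN. \tag{6}$$

For the first, multiply the left-hand side by $u+(1-u)$, and apply $u\ln\frac1u\le1-u$ and $(1-u)\ln\frac1{1-u}\le u$. The two resulting terms are at most $u$ and $u\ln\frac1u$. The second inequality is $\ln t\le t-1$ at $t=y/(Nu)$.

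For $|F|\ge2$ we have $|F|\le2(|F|-1)\le\frac2p\ln\frac1{u_F}$. Hence (6) gives

$$\sum_{v\in U'}g(v)\le\sum_{|F|\ge2}|F|\ln\frac1{1-u_F}\le\frac2p\left(4y\ln\frac Ny+y\right)\le0.008\,k\ln k .$$

At least $k/8$ items of $U'$ therefore have $g(v)\le0.064\ln k$, and so $\Pr(\mathcal E_v)\ge k^{-0.1}$.

*Many of these events are independent.* The event $\mathcal E_v$ depends only on the set $\Gamma(v)$ formed by $v$ and the members of $\mathcal F$ containing $v$. For every light item, $|\Gamma(v)|\le k^{0.12}$. The relation $v'\in\Gamma(v)$ is symmetric, so each $\Gamma(v)$ meets at most $k^{0.24}$ sets $\Gamma(v')$.

Among the $k/8$ items above, we can thus greedily select $k^{0.76}/8$ with pairwise disjoint sets $\Gamma(v)$. The probability that none of their events occurs is at most $\exp(-k^{0.66}/8)$. If $\mathcal E_v$ occurs and no long test is negative, then $v\in U\setminus D$ lies in no negative test. □

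LEMMA 8. *The probability that $A$ is closed and $J(B,A)\le J_0$ is negligible.*

PROOF. *Case $r\ge k^{0.01}$.* The size of $A\setminus B$ is binomial with mean $kp(1-p)^{r-1}\ge k/(4r)$. It is below $k/(8r)$ with probability at most $e^{-k/(32r)}$, which is negligible because $r\le\sqrt k+1$.

Given $\tau$ and $B$, each value of $A$ with $|A\setminus B|\ge k/(8r)$ has probability at most $p^{k/(8r)}\le\exp(-k\ln k/(800r))$. By Lemma 2, at most $e^{J_0}$ values are closed and have cost at most $J_0$. The product of these two quantities is negligible.

*Case $r<k^{0.01}$.* A CI with support below $k/(4r)$ is the intersection of $\lfloor k/(4r)\rfloor$ transactions, with repetitions allowed. There are at most $n^{k/(4r)}\le e^{k/4}$ such CIs, and $A$ equals each of them with probability at most $2^{-k}$. We may discard these outcomes, together with the negligible event $|\tau\setminus B|<k/3$.

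Fix $\tau$ and $B$, and let $N=z(B)$. The event of interest is now empty unless some integer $y\in[k/(4r),N]$ satisfies $y\ln(eN/y)\le J_0$. Take the largest such $y$. On the event, $A$ is closed and $z(A)\le y$.

We have $k^{0.98}\le y\le J_0\le k/2000$ and $J_0\le pk\ln k/1000$. Also $\ln(eN/y)\le4rJ_0/k=0.002\ln k$, so $N\le k^{1.002}$. Lemma 7 applies and concludes the proof. □

THEOREM 3. *For $n\ge k\ge2$, we have $M(n,k)=O(n2^k/x)$.*

PROOF. For bounded $k$, use (1) and $x\le k/2$. For $n>e^{\sqrt k}$, we have $b_k/\ln k=O(2^k/x)$, so Thm. 2(a) suffices.

In the remaining case, whenever $J(B,A)>J_0$ we have

$$\frac1{z(A)}\le\frac{1+\ln(z(B)/z(A))}{J_0}.$$

By Lemmas 6 and 8, the expectation in (5) is at most $2/J_0$ plus a negligible term, which is $O(1/x)$. □

## 5. EXTREMAL SAMPLES

### 5.1 Constructions

*Large supports.* Take $s$ copies of $\{1,\dots,k\}$ and one copy of each of its subsets of size $k-1$. Every subset of $\{1,\dots,k\}$ is closed and has support at least $s$. By replication,

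$$M(n,k,s)\ge\left\lfloor\frac n{k+s}\right\rfloor(2^k-1). \tag{7}$$

*Intermediate supports.* Here we use random transactions, as dense as closedness permits.

LEMMA 9. *Let $k$ be large and let $y$ be an integer with $10\le y\le k$. There is a sample $\mathcal S$ of $n_0\le2k\exp(2k\ln k/y)$ transactions of length $k$ with $|\mathsf{CI}(\mathcal S,y)|=\Omega(n_02^k\psi(y))$.*

PROOF. Let $m=\lceil k(2k)^{1/(y-1)}\rceil$ and $\lambda=\ln(m/k)$. Then $\lambda\le\frac{\ln2k}{y-1}+\frac1k\le\frac{2\ln k}y$.

A uniform $k$-subset of $m$ items contains a given $i$-set with probability

$$\pi_i=\binom ki\Big/\binom mi=\prod_{l=0}^{i-1}\frac{k-l}{m-l}.$$

For $l\le k/2$, each factor is at least $e^{-2\lambda}$, because $\frac{m-l}{k-l}\le1+2(\frac mk-1)\le(\frac mk)^2$.

Let $j=\lfloor k/2\rfloor$ and draw $n_0=\lceil y/\pi_j\rceil$ independent uniform $k$-subsets. Then $n_0\le2y/\pi_j\le2ke^{k\lambda}$, as required.

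Fix an itemset of size $i$, with $1\le i\le j$. Its support is binomial with mean at least $y$, so it is at least $y$ with probability at least $1/2$. Given a support set of such a size, the supporting transactions share a further item with probability at most

$$(m-i)\left(\frac{k-i}{m-i}\right)^y\le k\left(\frac km\right)^{y-1}\le\frac12 .$$

Some sample therefore has $|\mathsf{CI}(\mathcal S,y)|\ge\frac14\sum_{i=1}^j\binom mi$.

If $0\le j-i\le\min\{\sqrt k,1/\lambda\}$, then $\binom ki=\Omega(b_k)$ and $\pi_i\le e^2\pi_j$. For these $i$,

$$\binom mi=\binom ki\Big/\pi_i=\Omega(n_0b_k/y).$$

The number of such $i$ is $\Omega(\min\{\sqrt k,\,1+y/\ln k\})=\Omega(\sqrt k\,y\,\psi(y))$, and the claim follows. □

*Small supports.* Let $k,s\ge2$, let $j=\lfloor k/2\rfloor$, and let $q\ge\max\{k,s\}$ be prime. Consider the polynomials over $\mathbb F_q$ of degree at most $j$ whose coefficient of degree $j$ lies in $\{0,\dots,s-1\}$. Take as transactions their graphs on $k$ fixed evaluation points.

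Any $j$ items with distinct evaluation points lie in exactly $s$ transactions. They form a CI, since two of the polynomials agree in at most $j$ points. Thus $sq^j$ transactions have at least $b_kq^j$ CIs of support $s$, and the leading constant in Thm. 1 is optimal.

Random codes achieve nearly the same count over a smaller field, and hence with fewer transactions.

LEMMA 10. *Let $q$ be prime, $k,y\ge2$, and $j=\lfloor k/2\rfloor$. Then*

$$M(yq^j,k)\ge\left(1-\frac1{q-1}-\frac k{q^{y-1}}\right)b_kq^j .$$

PROOF. Represent a word $\mathbf v\in\mathbb F_q^k$ by the transaction $\{(i,v_i):1\le i\le k\}$. Choose a $k\times j$ matrix $G$ and vectors $\mathbf c_1,\dots,\mathbf c_y\in\mathbb F_q^k$, uniformly and independently. The sample consists of the words $G\mathbf u+\mathbf c_l$, for $\mathbf u\in\mathbb F_q^j$ and $1\le l\le y$.

There are $b_kq^j$ itemsets that prescribe values on a set $P$ of $j$ coordinates. Fix one. The rows of $G$ indexed by $P$ are linearly dependent with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$. If they are independent, exactly one word for each $l$ contains the itemset.

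Condition on such a $G$ and on the entries of the vectors $\mathbf c_l$ in $P$. At any coordinate outside $P$, these $y$ words have independent uniform values. They therefore share a further item with probability at most $kq^{1-y}$. Linearity of expectation gives the claim. □

### 5.2 The maximum number of Closed Itemsets

We can now combine the upper and the lower bounds.

THEOREM 4 (ORDER OF MAGNITUDE). *For all integers $k\ge2$, $s\ge1$, and $n\ge k+s$,*

$$M(n,k,s)=\Theta\!\left(n2^k\min\left\{\frac1\sigma,\ \frac1{\sqrt k}\left(\frac1\sigma+\frac1{\ln k}\right)\right\}\right),\quad\text{where }\ \sigma=\max\left\{s,\frac{k\ln k}{\ln n}\right\}.$$

PROOF. The claimed order is $n2^k\psi(\sigma)$, with $\sigma=\max\{s,2x\}$. For bounded $k$ this is $\Theta(n/s)$, because $s\le\sigma\le ks$, and the claim follows from (1) and (7). Assume then that $k$ is large.

Inequality (1) and Thm. 1, applied after padding, give $M(n,k,s)=O(n2^k\psi(s))$. Thms. 2(a) and 3 give $M(n,k,s)\le M(n,k)=O(n2^k\psi(2x))$. One of these two bounds is the claimed one.

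For the lower bound, let $y=\lceil10\sigma\rceil\le11\sigma$. If $y>k$, then $k+s\le12\sigma$, and (7) gives $\Omega(n2^k/\sigma)$, which suffices.

If $y\le k$, then $y\ge10k\ln k/\ln n$ implies $n\ge k^{10}$. The sample of Lemma 9 has $n_0\le2kn^{1/5}\le n$ transactions. Replicating it gives $\Omega(n2^k\psi(y))$ CIs with support at least $y\ge s$, and $\psi(y)\ge\psi(\sigma)/11$. □

THEOREM 5 (LEADING CONSTANT). *Let $k\to\infty$ and $\ln n/k\to\infty$. Suppose that $x=k\ln k/(2\ln n)$ tends either to infinity or to a finite limit that is not a positive integer. Then*

$$M(n,k)=(1+o(1))\,\frac{n}{2+\lfloor x\rfloor}\binom k{\lfloor k/2\rfloor}.$$

PROOF. The hypothesis gives $x=o(\ln k)$. The upper bound is Thm. 2(a) if $x\to\infty$, and Thm. 2(b) otherwise.

For the lower bound, note that $n^{2/k}=k^{1/x}\to\infty$. By Bertrand's postulate there is a prime $q$ between $k^{1/x}/4$ and $k^{1/x}/2$. We choose $y$ as follows.

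- If $x\to\xi<\infty$, let $y=2+\lfloor\xi\rfloor$. Then $y-1>\xi$, so $q^{y-1}\ge4^{1-y}k^{(y-1)/x}=\omega(k)$.
- If $x\to\infty$, let $y=1+\lceil\ln(k\ln k)/\ln q\rceil$. Then $q^{y-1}\ge k\ln k$ and $y=(1+o(1))x$.

In both cases $y=(1+o(1))(2+\lfloor x\rfloor)$, and Lemma 10 gives a sample with at least $(1-o(1))b_k/y$ CIs per transaction. With $j=\lfloor k/2\rfloor$, its size is $yq^j\le y2^{-j}n=o(n)$. Replication therefore loses only a factor $1-o(1)$. □

### 5.3 Discussion

Setting $s=1$ in Thm. 4 gives the table in Sect. 1. The dependence on $s$ has a plateau as well. In samples with $n\ge e^k$, raising the minimum support from $\ln k$ to $\sqrt k\ln k$ changes the worst-case number of CIs by only a constant factor.

The steps in Thm. 5 arise because supports are integers. For a fixed $y\ge2$, a constant fraction of the random chains can meet a CI of support $y$ near the middle level only once $n$ reaches $k^{(1-o(1))k/(2(y-1))}$.

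For progressive sampling, the results mark a limit. Massart's lemma depends on the logarithm of the number of CIs [18], and Thm. 4 gives, for $n>k$ and large $k$,

$$\ln M(n,k)=k\ln2+\ln n-\Theta(\ln k).$$

A better count based only on $n$ and $k$ thus saves an additive $\Theta(\ln k)$ in this logarithm, and no more.

We did not optimize the constants, and the asymptotic estimates need very large $k$. Lemma 1 is the bound to use at practical lengths.

## 6. CONCLUSIONS

We determined the order of the maximum number of CIs with support at least $s$ in $n\ge k+s$ transactions of length at most $k$. For $s=1$, we also found the leading constant when $n$ is superexponential in $k$, away from the jump points.

The leading constant remains open for $k<n\le e^{O(k)}$, as does the behavior at the jumps. It would also be interesting to find the maximum for an arbitrary prescribed sequence of lengths, where a few long transactions can close the subsets of many short ones.
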